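# The Price of a Single Classifier: Sample Complexity of Deterministic Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) over $K$ subpopulations is often viewed as ordinary training on a well-chosen mixture. For randomized classifiers, the data requirements support this view: with a class of VC dimension $d$, the sample size grows like $d+K$. Whether a deterministic classifier can be learned as cheaply has been an open question. We show that it cannot, and we determine the cost.

Reaching the optimal worst-group error within $\varepsilon$ takes $\Theta(dK/\varepsilon^2)$ examples, whatever form the classifier takes. When $d\le K$, the product $dK$ is needed for every approximation factor below 2, the factor achieved by majority vote. For larger models, the cost falls through infinitely many steps. The coefficient of $d$ is $K$ below the factor $5/3$, then $K^{1/2}$ below $9/5$, then $K^{1/3}$ below $13/7$, and so on. Inside every step, our upper and lower bounds match in $d$, $K$ and $\varepsilon$ up to logarithms.

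## 1 Introduction

A classifier with a small average error can still fail a whole subpopulation. One remedy changes the algorithm and minimizes the error of the worst-off group. Another changes the data and trains on a reweighted mixture of the groups. Słowik and Bottou [15] relate the stationary points of these two objectives, and argue that in practice DRO amounts to training on a suitable mixture.

This raises a statistical question. If DRO is training on one mixture, does it need only about as much data as training on one mixture? The answer is yes when the system may randomize its decisions [9, 13, 16]. In lending, hiring or medicine, however, one usually wants a single system that gives the same answer to the same input.

For such deterministic systems, little was known. A majority vote keeps the small sample size but can double the error [12]. A classifier chosen *inside* the model class needs $K$ times more data [16], but this leaves room for ensembles and larger models. Larsen, Montasser and Zhivotovskiy [10] asked whether an unrestricted deterministic classifier can be learned from few examples.

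This paper makes three contributions.

1. We answer that question negatively. Up to constants, nothing improves on sampling each group as though it had to be learned alone (Theorem 4).
2. We give an algorithm that beats the factor 2 of majority vote with far fewer than $dK$ examples when the model is large (Theorem 2).
3. We prove matching lower bounds (Theorem 3). Together, the bounds give the trade-off between data and worst-group error for approximation factors between 1 and 2 (Theorem 1).

## 2 Deterministic versus randomized DRO

Let $P_1,\dots,P_K$ be unknown distributions, called *groups*, on $X\times\{0,1\}$, where $X$ is countable. Let $H\subseteq\{0,1\}^X$ be a known class. For a classifier $f:X\to\{0,1\}$, write
$$C_k(f)=P_k\{f(x)\ne y\},\qquad C_{\max}(f)=\max_k C_k(f),\qquad \mathrm{OPT}=\inf_{h\in H}C_{\max}(h).$$

A learner draws examples one at a time, choosing the group adaptively. It may use randomness and unlimited computation. It returns any function $f:X\to\{0,1\}$, and it succeeds if
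$$C_{\max}(f)\le\alpha\,\mathrm{OPT}+\varepsilon.\tag{1}$$
Every pipeline that collects, reweights or augments data and then deploys one deterministic classifier is a learner in this sense.

Let $N_\alpha(d,K,\varepsilon)$ be the least $N$ such that every class of VC dimension at most $d$ has a learner that draws at most $N$ examples and succeeds with probability at least $2/3$ on every instance. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the parameters.

Sampling all groups equally gives $N_\alpha=\tilde O(dK/\varepsilon)$ for each fixed $\alpha>1$. With only $\tilde O((d+K)/\varepsilon)$ examples, randomized classifiers reach any fixed $\alpha>1$, and deterministic ones reach any fixed $\alpha>2$ [12]. The range in between is governed by the numbers
$$\alpha_r=2-\frac1{2r+1}=\frac{4r+1}{2r+1},\qquad \alpha_0=1,\quad\alpha_1=\tfrac53,\quad\alpha_2=\tfrac95,\quad\alpha_3=\tfrac{13}7,\ \dots$$

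**Theorem 1 (Sample complexity).** *Let $t\ge1$ be an integer and fix $\alpha\in(\alpha_{t-1},\alpha_t)$. There are $K_0$ and $\varepsilon_0>0$ such that, for $K\ge K_0$, $d\ge2\log_2K$ and $\varepsilon\le\varepsilon_0$,*
$$N_\alpha(d,K,\varepsilon)=\tilde\Theta\!\left(\frac{K\min\{d,K\}+d\,K^{1/t}}{\varepsilon}\right).$$
*The constants and the powers of the logarithms depend only on $\alpha$.*

| Approximation factor | Examples needed, up to logarithms |
|---|---|
| $\alpha=1$ (Theorem 4) | $dK/\varepsilon^2$ |
| $1<\alpha<5/3$ | $dK/\varepsilon$ |
| $5/3<\alpha<9/5$ | $(K\min\{d,K\}+dK^{1/2})/\varepsilon$ |
| $9/5<\alpha<13/7$ | $(K\min\{d,K\}+dK^{1/3})/\varepsilon$ |
| $\vdots$ | $\vdots$ |
| $\alpha>2$ (known [12]) | $(d+K)/\varepsilon$ |

Theorem 1 follows from the bound $\tilde O(dK/\varepsilon)$ and the next two results, applied with $r=t-1$ and $r=t$ respectively. All proofs are in the Appendix.

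**Theorem 2 (Committees).** *Fix an integer $r\ge1$. For all $\gamma,\varepsilon,\delta\in(0,1)$, there is a learner that satisfies (1) with $\alpha=\alpha_r+\gamma$, with probability at least $1-\delta$, using*
$$\tilde O\!\left(\frac{K^2+d\,K^{1/(r+1)}}{\gamma^5\varepsilon}\right)$$
*examples.*

Algorithm 1 outlines this learner for a given guess $v$ of the optimal error.

> **Algorithm 1: A deterministic DRO committee.**
>
> 1. Draw a small pilot sample from every group. Let $X_0$ be the set of inputs seen.
> 2. Discard the models whose mistakes inside $X_0$ cost some group noticeably more than $v$.
> 3. Choose $4r+1$ of the remaining models in turn, concentrating the sampling on groups that earlier choices failed. Each group ends up failed by at most $r$ of them.
> 4. On $X_0$, predict by majority vote.
> 5. At any other input, where $i$ models vote for label 1, fix the label 1 with probability $(i-r)/(2r+1)$, clipped to $[0,1]$. These choices are made once, independently, during training.

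**Theorem 3 (Converse).** *Let $r\ge1$ be an integer and let $1\le\alpha<\alpha_r$. There are $C$, $K_0$ and $\varepsilon_0>0$ such that, for $K\ge K_0$, $d\ge2\log_2K$ and $\varepsilon\le\varepsilon_0$,*
$$N_\alpha(d,K,\varepsilon)\ge\frac{K\min\{d,K\}+d\,K^{1/r}}{\varepsilon\,(\log K)^C}.$$
*This holds even when $\mathrm{OPT}$ is known and some member of $H$ minimizes $C_{\max}$ among all classifiers, including randomized ones.*

By the last sentence, the cost comes neither from an inadequate model class nor from a better randomized optimum. A deterministic solution as good as any randomized one exists, but more data is needed to find it.

At a breakpoint $\alpha=\alpha_r$ with $r\ge 1$, we can apply Theorem 2 with $\gamma$ and the additive error both equal to $\varepsilon/2$. It then matches Theorem 3 in $d$ and $K$, though not in $\varepsilon$. At $\alpha=1$ we obtain the exact order.

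**Theorem 4 (Exact case).** *For $K\ge32$, $d\ge2$ and $\varepsilon\le1/24$, we have $N_1(d,K,\varepsilon)=\Omega(dK/\varepsilon^2)$. If also $d\ge\log_2K$, then $N_1(d,K,\varepsilon)=\Theta(dK/\varepsilon^2)$.*

A randomized classifier meets the same guarantee with $\tilde O((d+K)/\varepsilon^2)$ examples [16].

## 3 Where the cost comes from

Certifying one model on every group is expensive. It is much cheaper to find several models such that each group is served by all but $r$ of them: this multiplies $d$ by only $K^{1/(r+1)}$. The difficulty is to combine them.

On rare inputs, a deterministic classifier can imitate a randomized one, because many small rounding errors cancel. On frequent inputs it must commit to a label. The plausible labelings of the frequent inputs are few enough to be checked on every group, and this check produces the term $K^2$.

The converse shows that committees cannot be avoided. We build groups on which *every* classifier that beats $\alpha_r$ behaves like a vote among at most $4r$ models, of which at most $2r$ can decide the outcome. Further groups then force the deciding coalition to reveal an index planted among many decoys.

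These are worst-case instances, and they use frequent inputs on which the groups disagree about the label. Disagreement is necessary: when all groups share the conditional law of the label, derandomization is nearly free [10]. Disagreement can arise when features are discrete and group membership is unavailable at prediction time.

## 4 Practical recommendations

The following guidelines concern data requirements only. Algorithm 1 is not claimed to be computationally efficient.

> **Inset 1: Budgeting data for DRO.**
>
> 1. Decide whether randomized decisions are acceptable before collecting data. The choice can change the required sample size by a factor of order $K$, up to logarithms.
> 2. Check whether the groups disagree on frequent inputs. If they do not, round a randomized solution.
> 3. If they do, and twice the optimal error is tolerable, use a majority vote.
> 4. Otherwise, a general guarantee requires the sample sizes of Theorem 1. No reweighting scheme, and no enlargement of the deployed model, removes this requirement.

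## 5 Related work

Learning from several distributions with adaptive sampling was introduced by Blum et al. [4]. Nguyen and Zakynthinou [12] obtained the multiplicative guarantees quoted above. Haghtalab et al. [8] and Awasthi et al. [2] studied the case $\alpha=1$, whose randomized rate was settled by Peng [13] and Zhang et al. [16]. Hanashiro et al. [9] review this line of work and treat bounded label noise. Their lower bounds, like ours, hide an informative group among many others.

Two results are closest to this paper. Zhang et al. [16] prove the bound $\Omega(dK/\varepsilon^2)$ for learners that must return a member of $H$. Larsen et al. [10] prove that derandomization is computationally hard and leave its statistical cost open. To our knowledge, no earlier result separates the sample complexity of unrestricted deterministic classifiers from that of randomized ones in this model. For calibrated multiaccuracy, Lu et al. [11] prove a separation in the accuracy parameter.

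Several ingredients are borrowed:

- Treating frequent inputs separately and rounding rare ones at random follows Cotter et al. [6] and Larsen et al. [10].
- Concentrating on violated constraints follows Clarkson [5] and Blum et al. [4].
- Our clauses are those of the $(2+\varepsilon)$-SAT problem. Austrin, Guruswami and Håstad [1] showed that the aggregation rules compatible with them depend on few voters.
- Enforcing consistency on all bounded tuples of variables is in the spirit of Barto and Kozik [3].
- Hiding information in random polynomials is due to Shamir [14].

## 6 Conclusion

For randomized classifiers, DRO needs little more data than training on one mixture. For deterministic classifiers, this holds only if one accepts twice the optimal error. Below that factor, the cost grows polynomially with the number of groups, at the rate given by Theorem 1. The exact logarithmic factors, and the dependence on $\varepsilon$ at the breakpoints $\alpha_1,\alpha_2,\dots$, remain open.

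## A Theoretical Appendix

### A.1 A committee of $4r+1$ models reaches the factor $\alpha_r$

We begin with a screening lemma, which shows that tolerating a few bad groups reduces the sampling cost.

**Lemma 1.** *Let $\mathcal E$ be a family of sets of examples with VC dimension at most $d'$. Let $I$ be a set of groups, $b\ge1$ an integer, $0<\gamma\le1/6$ and $0<v\le1$. Draw $n$ examples from each group in $I$. Say that $E\in\mathcal E$ passes if it contains at most $(1+\gamma)vn$ of the examples of each of these groups. For some $n=\tilde O((1+d'/b)/(\gamma^2v))$, the following hold with probability at least $1-\delta$.*

*(i) A given set $E^*$ with $\max_kP_k(E^*)\le v$ passes.*

*(ii) Every set $E$ that passes has $P_k(E)>(1+3\gamma)v$ for fewer than $b$ groups $k\in I$.*

*Proof.* By Chernoff's bound, (i) fails with probability at most $Ke^{-\gamma^2vn/3}$.

Put $\mu=vbn$, and take $n$ large enough that $\gamma^2\mu\ge3$. Suppose (ii) fails for a set $E$ and a collection $V$ of $b$ groups. The number $A$ of examples from $V$ that fall in $E$ is at most $(1+\gamma)\mu$. In an independent copy of the sample, the corresponding count $A'$ has mean above $(1+3\gamma)\mu$. Hence $A'\ge(1+2\gamma)\mu$ with probability at least $1-e^{-\gamma^2\mu/3}\ge1/2$. In that case
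$$\frac{(A'-A)^2}{A'+A}\ge\frac{\gamma^2\mu}{2+3\gamma}\qquad\text{and}\qquad A'>A.$$

Now fix both samples and swap each example with its copy independently with probability $1/2$. This preserves the joint law of the samples and the sum $A+A'$. For fixed $V$ and $E$, Hoeffding's inequality bounds the probability of the displayed event by $e^{-\gamma^2\mu/5}$.

There are at most $K^b$ choices of $V$. By Sauer's lemma, $\mathcal E$ has at most $(2bn+1)^{d'}$ traces on the double sample from $V$. So (ii) fails with probability at most
$$2K^b(2bn+1)^{d'}e^{-\gamma^2vbn/5}.$$
A value of $n$ of the stated order makes both failure probabilities at most $\delta/2$. ∎

*Proof of Theorem 2.* Assume $\gamma\le1/6$. Call $v\in(0,1]$ *admissible* if some $h^*\in H$ has $C_{\max}(h^*)\le v$, and suppose first that an admissible $v$ is given. Each step uses fresh examples. We condition on $O(r^2)$ events, each of probability at least $1-\delta$, and rescale $\delta$ at the end.

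**Pilot sample.** Let
$$\theta=\frac{\gamma^2v}{9\ln(K/\delta)},\qquad n_1=\left\lceil\frac1\theta\ln\frac K{\theta\delta}\right\rceil.$$
Draw $n_1$ examples from each group, and let $X_0$ be the set of inputs seen. At most $K/\theta$ examples have mass $\theta$ or more in some group, and each is missed with probability at most $e^{-\theta n_1}$. We may therefore assume that
$$P_k(x,y)<\theta\quad\text{for all }k,\ y\text{ and }x\notin X_0.\tag{2}$$

**Checking the frequent inputs.** Let $H_1$ consist of the models with at most $2vKn_1$ mistakes on the pilot sample. By Chernoff's bound we may assume $h^*\in H_1$.

The restriction of a model to $X_0$ is determined by the pilot examples it misclassifies. So $H_1$ has at most $(Kn_1+1)^{2vKn_1}$ restrictions to $X_0$. Since $vn_1=\tilde O(\gamma^{-2})$, the sets
$$E^0_h=\{(x,y):x\in X_0,\ h(x)\ne y\},\qquad h\in H_1,$$
form a family of VC dimension $\tilde O(K/\gamma^2)$.

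Apply Lemma 1 to this family, with all groups and $b=1$. This costs $\tilde O(K^2/(\gamma^4v))$ examples. The set $H_2$ of models that pass contains $h^*$, and
$$P_k(E_h^0)\le(1+3\gamma)v\quad\text{for all }h\in H_2\text{ and all }k.\tag{3}$$

**Choosing the committee.** Put $\beta=(4r+1)K^{1/(r+1)}$. We choose $h_1,\dots,h_{4r+1}$ in turn, and each choice *flags* some groups. Let $I^i_l$ be the set of groups flagged by at least $l$ of the first $i$ models. In particular, $I^i_0$ contains all groups.

To choose $h_{i+1}$, apply Lemma 1 to the error sets of $H$ once for each $l=0,\dots,r$, with $I=I^i_l$ and $b=\lfloor|I|/\beta\rfloor+1$. Each application costs $\tilde O((K+\beta d)/(\gamma^2v))$ examples. Let $h_{i+1}$ be any member of $H_2$ that passes all $r+1$ screenings. One exists, namely $h^*$.

Evaluate $h_{i+1}$ on $\tilde O(1/(\gamma^2v))$ new examples from each group, and flag the groups where its empirical error exceeds $(1+4\gamma)v$. By Chernoff's bound, we may assume that flagged groups have error above $(1+3\gamma)v$ and unflagged groups have error at most $(1+5\gamma)v$.

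Lemma 1(ii) now gives
$$|I^{i+1}_l|\le|I^i_l|+|I^i_{l-1}|/\beta\qquad(1\le l\le r+1).$$
By induction, $|I^i_l|\le\binom ilK\beta^{-l}$. Hence $|I^{4r+1}_{r+1}|<1$, so no group is flagged more than $r$ times.

**Combining the votes.** Define $f$ by steps 4 and 5 of Algorithm 1. Fix a group $k$ and a set $G$ of $3r+1$ committee members that did not flag it. Consider an example misclassified by $m$ members, of which $m_G\ge m-r$ lie in $G$.

- If its input is in $X_0$, then $f$ errs only when $m\ge2r+1$. The error indicator is at most $m/(2r+1)$.
- Otherwise, since the rule in step 5 is symmetric in the two labels, $f$ errs with probability at most $(m-r)_+/(2r+1)\le m_G/(2r+1)$.

Averaging over $P_k$ and using (3), we get
$$\mathbb E\,C_k(f)\le\frac1{2r+1}\Big(\sum_{i\in G}C_k(h_i)+\sum_{i\notin G}P_k(E^0_{h_i})\Big)\le\alpha_r(1+5\gamma)v,$$
where the expectation is over the rounding.

By (2), the random part of $C_k(f)$ is a sum of independent variables in $[0,\theta]$, with total mean at most $4v$. By Bernstein's inequality, it exceeds its mean by $\gamma v$ with probability at most $e^{-\gamma^2v/(9\theta)}=\delta/K$. A union bound gives $C_{\max}(f)\le(\alpha_r+11\gamma)v$. The total cost is
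$$\tilde O\big((K^2+dK^{1/(r+1)})/(\gamma^4v)\big),$$
and this bound on the cost holds whether or not $v$ is admissible.

**Removing the guess.** Run the procedure for each distinct value $v=\min\{1,(1+\gamma)^i\varepsilon/3\}$, $i\ge0$. A run that finds no suitable model returns an arbitrary classifier. The sum of $1/v$ over this grid is $O(1/(\gamma\varepsilon))$, which gives the stated cost. The smallest admissible grid value is at most $\max\{\varepsilon/3,(1+\gamma)\mathrm{OPT}\}$.

With $\tilde O(1/(\gamma^2\varepsilon))$ more examples per group, estimate each cost $C_k$ of each output to within $\gamma(C_k+\varepsilon)$. The output with the smallest estimated maximum satisfies
$$C_{\max}(f)\le(\alpha_r+O(\gamma))\max\{\mathrm{OPT},\varepsilon/3\}.$$
Dividing $\gamma$ by an absolute constant completes the proof. ∎

The same grid, with a single application of Lemma 1 to $H$ with $b=1$, gives the bound $N_\alpha=\tilde O(dK/\varepsilon)$ for every fixed $\alpha>1$.

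### A.2 A planted index is expensive to find

All our lower bounds share the following structure. There is a set $\mathcal J$ of $M$ indices, and each group has a fixed set of at most $r$ *suspects* in $\mathcal J$. A draw from a group begins with an independent coin toss. With probability at most $\rho$, the example is then computed from a random *token*. Otherwise no token is used.

There is a *reference* instance and, for each $J\in\mathcal J$, a *planted* instance. These instances may themselves be random. The planted instance differs from the reference only in the law of the sequence of tokens consumed by the groups that suspect $J$. In both instances, this sequence is independent of all other sources of randomness.

**Lemma 2.** *Let $M\ge10r$. Suppose that for each $J$, the two laws of the first $m$ tokens of this sequence are within total variation distance $1/10$. Suppose an algorithm makes at most $N$ draws and returns a list of at most $2r$ indices. If for every $J$ the list contains $J$ with probability at least $2/3$ on planted instance $J$, then*
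$$N\ge\frac{M(m+1)}{3r\rho}.$$

*Proof.* Let $N_J$ count the tokens consumed by the groups that suspect $J$. Couple the reference and planted runs so that their first $m$ such tokens agree with probability at least $9/10$ and all other randomness is shared. With probabilities taken in the reference run,
$$\tfrac23\le\tfrac1{10}+\Pr\{J\text{ is listed}\}+\Pr\{N_J\ge m+1\}.$$
We have $\sum_J\mathbb EN_J\le r\rho N$. Averaging over $J$ and applying Markov's inequality gives
$$\frac23\le\frac1{10}+\frac{2r}M+\frac{r\rho N}{M(m+1)}.$$
Since $2r/M\le1/5$, the claim follows. ∎

*Proof of Theorem 4.* Let $M\ge16$ be the largest power of two with $2M\le K$, and put $n=d-1$ and $\kappa=8\varepsilon$. The inputs are the nodes of a complete binary tree with $M$ leaves, together with the vectors of $\mathbb F_2^n$.

For a leaf $j$ and $s\in\mathbb F_2^n$, the model $h_{j,s}$ equals 1 on the path from the root to $j$, equals 0 on the other nodes, and equals $\langle s,x\rangle$ at a vector $x$. No two nodes are shattered, so the VC dimension is at most $n+1=d$.

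We use $2M$ groups, repeating the first if necessary to reach $K$.

- One group is the point mass at $(\text{root},1)$.
- For each internal node $u$ with children $u'$ and $u''$, one group is uniform on $(u,0)$, $(u',1)$, $(u'',1)$.
- For each leaf $j$, one group has suspect $j$. It returns $(j,0)$ with probability $1/2$, and otherwise a token $(x,y)$ uniform on $\mathbb F_2^n\times\{0,1\}$.

In planted instance $J$, we draw $s$ uniformly. The tokens of leaf $J$ then have $x$ uniform and $y=\langle s,x\rangle$ with probability $(1+\kappa)/2$.

The model $h_{J,s}$ has error at most $2/3$ on the first two kinds of group, $1/4$ on the other leaves, and $3/4-2\varepsilon\ge2/3$ on leaf $J$. A successful $f$ therefore has $C_{\max}(f)<3/4$. It must label the root 1, and must label 1 some child of each internal node labeled 1. So it labels some leaf 1. A leaf $j\ne J$ labeled 1 would give error exactly $3/4$ on its group. Thus $f$ identifies $J$.

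The likelihood ratio of one token is $1+\kappa(-1)^{y+\langle s,x\rangle}$. Under the reference law, two such ratios have inner product $1+\kappa^2\mathbf 1\{s=s'\}$. For $m=\lfloor n/(16\kappa^2)\rfloor$ tokens, the $\chi^2$ divergence is therefore
$$2^{-n}\big((1+\kappa^2)^m-1\big)\le2^{-n}(e^{n/16}-1)\le0.04.$$
The total variation distance is at most $\frac12\sqrt{0.04}=1/10$. Lemma 2 with $r=\rho=1$ gives $N\ge Mn/(48\kappa^2)=\Omega(dK/\varepsilon^2)$.

For the upper bound, $O((d+\log(1/\delta))/\varepsilon^2)$ examples from a group estimate all errors in $H$ within $\varepsilon/2$ with probability $1-\delta$ [7, Theorem 6.8]. Take $\delta=1/(3K)$ and minimize the largest empirical error. ∎

### A.3 A classifier that beats $\alpha_r$ is a small committee

Fix $r\ge1$ and a prime $q$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $\Omega$ be a finite power of $\mathbb F_q$.

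**The class.** The inputs are the pairs $\{S,S^c\}$ with $S\subseteq\Omega$. Name the two labeled examples at this input $z_S$ and $z_{S^c}$, in either order. For $\omega\in\Omega$, let $h_\omega$ be the classifier that errs on $z_S$ exactly when $\omega\in S$. The class $H=\{h_\omega\}$ has VC dimension at most $\log_2|\Omega|$.

An arbitrary classifier $f$ is described by
$$F(S)=\mathbf 1\{f\text{ errs on }z_S\},\qquad F(S^c)=1-F(S).$$

**Circuits and clauses.** A *circuit* is a finite list of maps $\varphi:\Omega\to\mathbb F_q$, called *wires*. Each wire is either a coordinate or a function of two earlier wires, which may coincide. Given a circuit, we use three notions.

- A *probe* is a set $\{\varphi\le y\}$, where $\varphi$ is a wire and $y\in\mathbb F_q$.
- A set is *simple* if it is a Boolean combination of at most $8r$ probes.
- A *clause* is a list of $8r+2$ sets, with repetitions allowed, that covers no point more than $4r+2$ times. All its sets must be Boolean combinations of one family of at most $32r^2$ probes.

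We say that $F$ *satisfies* a clause if it vanishes on at least one set in the list.

**Lemma 3.** *Suppose $F$ satisfies every clause of a circuit. Then there are a set $Y\subseteq\Omega$ with $|Y|\le4r$ and a monotone function $g:2^\Omega\to\{0,1\}$ such that:*

*(i) $g(S)$ depends only on $S\cap Y$, and $g(S^c)=1-g(S)$;*

*(ii) $F(S)=g(S)$ for every simple set $S$;*

*(iii) $g(W)=1$ for some $W\subseteq Y$ with $|W|\le2r$.*

*Proof.* **Few cells matter.** A family of at most $32r^2$ probes partitions $\Omega$ into nonempty *cells*. On unions of cells, $F$ is monotone. Otherwise there would be two disjoint unions with $F=1$, and $4r+1$ copies of each would form a violated clause. In particular, $F(\emptyset)=0$ and $F(\Omega)=1$.

Call a cell $D$ *pivotal* if $F(U)=0$ and $F(U\cup D)=1$ for some union of cells $U$. Adding or removing a cell that is not pivotal never changes $F$.

There are at most $4r$ pivotal cells. Indeed, for a pivotal $D$, the sets $U\cup D$ and $U^c$ both have $F=1$. Together they cover $D$ twice and every other point once. These pairs for $4r+1$ distinct pivotal cells would form a violated clause.

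**A stable partition.** When probes are added, every pivotal cell contains a pivotal cell of the finer partition. To see this, add its pieces to $U$ one at a time.

Start from the empty family, which has one pivotal cell. As long as adding at most $8r$ probes can increase the number of pivotal cells, do so. A $4r$-th such step would give $4r+1$ pivotal cells with at most $32r^2$ probes, which is impossible. So we stop at a family $\Phi$ of at most $8r(4r-1)$ probes.

Let $\Psi$ be any family of at most $8r$ probes. Each pivotal cell $D$ of $\Phi$ contains exactly one pivotal cell $D_\Psi$ of $\Phi\cup\Psi$, and $\Phi\cup\Psi$ has no other pivotal cells. By uniqueness, $D_{\Psi}\subseteq D_{\Psi'}$ whenever $\Psi'\subseteq\Psi$.

**Each pivotal cell determines a point.** Fix a pivotal cell $D$ of $\Phi$. Say that it *accepts* a probe $T$ if $D_{\{T\}}\subseteq T$. Then $D_\Psi$ lies inside the accepted probes of $\Psi$ and outside the others.

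For a wire $\varphi$, let $\hat\varphi$ be the least $y$ such that $\{\varphi\le y\}$ is accepted. If $\Psi$ contains $\{\varphi\le\hat\varphi\}$ and, when $\hat\varphi>0$, also $\{\varphi\le\hat\varphi-1\}$, then $\varphi=\hat\varphi$ on the nonempty set $D_\Psi$. This has two consequences.

- Using three probes, $\{\varphi\le y\}$ is accepted exactly when $\hat\varphi\le y$.
- Using six probes, if a wire is $\varphi=\psi(\varphi_1,\varphi_2)$, then $\hat\varphi=\psi(\hat\varphi_1,\hat\varphi_2)$.

Choose $\omega_D\in\Omega$ with $\varphi(\omega_D)=\hat\varphi$ for every coordinate wire. By induction along the circuit, the same holds for every wire. Thus $\omega_D$ lies in exactly the accepted probes. Applying this to the probes of $\Phi\cup\Psi$ shows that $\omega_D\in D_\Psi$ for every $\Psi$.

**The committee.** Let $Y$ be the set of the points $\omega_D$, and put
$$g(S)=F\Big(\bigcup_{D:\ \omega_D\in S}D\Big).$$
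This function is monotone. It satisfies (i) because cells that are not pivotal do not affect $F$. If $S$ is a Boolean combination of $\Psi$, then $S$ and the displayed union contain the same pivotal cells of $\Phi\cup\Psi$. This proves (ii).

For (iii), let $W\subseteq Y$ be minimal with $g(W)=1$, and suppose $|W|\ge2r+1$. Split $W$ into $2r+1$ nonempty parts. Let $U_i$ be the union of the cells $D$ whose points lie in part $i$, and let $U=\bigcup_iU_i$. Then $F(U)=1$, and minimality gives $F(U^c\cup U_i)=1$ for each $i$.

Take $4r$ copies of $U$ and two copies of each $U^c\cup U_i$. These $8r+2$ sets cover every point exactly $4r+2$ times, so they form a violated clause. ∎

From now on $\Omega=\mathcal J\times\mathcal S$, where $\mathcal J=\mathbb F_q^L$ is viewed as the set of polynomials of degree less than $L$. We write $\omega=(j,s)$, and identify a set $A\subseteq\mathcal J$ with $A\times\mathcal S$.

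**Lemma 4.** *Suppose $F$ satisfies all clauses of two circuits, each containing the $L$ coordinates of $j$ as wires. Then the functions $g$ and $g'$ given by Lemma 3 agree on all subsets of $\mathcal J$.*

*Proof.* The projection of $Y\cup Y'$ to $\mathcal J$ has at most $8r$ points. Fewer than $8r$ coordinate probes separate these points from one another. So every $A\subseteq\mathcal J$ agrees on them with a set $A'\subseteq\mathcal J$ that is simple for both circuits. Hence $g(A)=F(A')=g'(A)$. ∎

We write $g^*$ for this common function on subsets of $\mathcal J$.

### A.4 The committee must reveal the planted index

*Proof of Theorem 3.* Set
$$\eta=\frac{\alpha_r-\alpha}4,\qquad v=\frac\varepsilon\eta,\qquad\varepsilon_0=\frac\eta{4r+2},\qquad c=\frac{4r(2r+1)}\eta.$$
Choose a prime $q$ between $c\log_2K$ and $2c\log_2K$. We will choose $L$ with $1\le L\le\log_2K$, so that
$$\frac Lq\le\frac\eta{4r(2r+1)}.\tag{4}$$
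Put $M=|\mathcal J|=q^L$.

We describe a group by *weights* on examples, with total at most $4r+2$. An example of weight $w$ receives probability $vw$. The remaining probability goes to $z_\emptyset$, on which no $h_\omega$ errs. The *score* of a classifier on a group is the total weight it misclassifies. Its error is at least $v$ times its score, with equality for members of $H$.

We give two constructions. Both contain the following groups, which have no suspects.

- For each clause of each circuit used, one group gives weight $1/(4r+2)$ to each listed $z_S$. Every $h_\omega$ scores at most 1. A classifier that violates the clause scores $\alpha_r$.
- One group gives weight $1+\eta$ to $z_\Omega$. Since $(1+\eta)v\le1/2$, every classifier, randomized or not, has error at least $(1+\eta)v$ on it. We repeat this group as needed to reach $K$ groups.

In planted instance $J$, some model $h_{(J,s)}$ will score at most $1+\eta$ on every group. This model is then optimal among all classifiers, and $\mathrm{OPT}=(1+\eta)v$. A successful output satisfies
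$$C_{\max}(f)\le\alpha(1+\eta)v+\eta v<\alpha_rv.$$
It therefore **satisfies all clauses and scores less than $\alpha_r$ on every group.**

Each circuit below has $O((q+r)L)$ wires. It thus has at most $q^{O(1)}$ clauses, where $O(1)$ depends only on $r$.

#### First construction: the term $dK^{1/r}$

Take $\mathcal S=\mathbb F_q^n$. For each $R\subseteq\mathcal J$ with $|R|\le r$, we use one circuit. It contains the coordinates of $j$, computes $j(a)$ for all $a\in\mathbb F_q$ by Horner's rule, and computes $\mathbf 1\{j=j'\}$ for each $j'\in R$, one coordinate at a time.

For $a\in\mathbb F_q$ and $V\subseteq\mathbb F_q$ with $|V|\le r$, let $B_{a,V}=\{j:j(a)\in V\}$. A token is a pair $(\xi,y)\in\mathbb F_q^n\times\mathbb F_q$, and it defines the set
$$E=\{(j,s):\langle s,\xi\rangle=y\}.$$
Write $\oplus$ for symmetric difference. We add two kinds of group.

- **Type 1.** There is one for each $R$ and each $B=B_{a,V}$. It gives weight 1 to $z_{B\cup R}$, and spreads weight 1 over $z_{B^c\oplus E}$ according to a random token. Its suspects are $R\setminus B$.
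- **Type 2.** There is one for each $R$. It spreads weight $4r+2$ over $z_{B\oplus E}$, where $B=B_{a,R(a)}$, $R(a)=\{j(a):j\in R\}$, $a$ is uniform, and the token is random. Its suspects are $R$.

In the reference instance, all tokens are uniform. In planted instance $J$, we draw $s$ uniformly. The groups that suspect $J$ then use tokens with $\xi$ uniform and $y=\langle s,\xi\rangle$.

**The planted model has low scores.** On a group that suspects $J$, the point $(J,s)$ always lies in $E$. The score of $h_{(J,s)}$ is then 1 for Type 1 and 0 for Type 2.

On the other groups, $(J,s)\in E$ with probability $1/q$. A Type 1 score is then at most $1+1/q\le1+\eta$. Distinct members of $\mathcal J$ agree at fewer than $L$ points, so by (4) a Type 2 score is at most $(4r+2)(rL+1)/q\le\eta$.

**A successful classifier lists $J$.** Let $f$ be successful. By Lemmas 3 and 4, we can compute from $f$ alone a set $W\subseteq\mathcal J$ with $|W|\le2r$ and $g^*(W)=1$. Write $W=R\cup R'$ with $|R|,|R'|\le r$. Suppose that $J\notin W$. Then the groups indexed by $R$ and $R'$ use uniform tokens.

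Let $p(B)$ be the mean of $F(B\oplus E)$ over a uniform token. Fix $a$ and take $B=B_{a,R'(a)}$. The set $B\cup R$ contains $W$, and it is a Boolean combination of at most $3r$ probes of the circuit for $R$. Hence $F(B\cup R)=1$.

The set $B^c\oplus E$ is the complement of $B\oplus E$. So the Type 1 group for $(R,B)$ gives $f$ the score $2-p(B)$. This score is below $\alpha_r$, and therefore
$$p(B_{a,R'(a)})>\frac1{2r+1}\qquad\text{for every }a.$$
The Type 2 group for $R'$ then gives $f$ a score above 2, a contradiction. Thus $J\in W$.

**Counting.** The first $n$ vectors $\xi$ are linearly independent with probability at least $1-1/(q-1)\ge9/10$. Given such vectors, the values $y$ are independent and uniform in both instances. Lemma 2 applies with $m=n$ and $\rho=(4r+2)v$, and gives
$$N\ge\frac{M(n+1)}{3r(4r+2)v}.$$

The construction has at most $M^rq^{C_1}$ groups, where $C_1$ depends only on $r$. Choose the largest $L$ for which this bound is at most $K$. For large $K$, we have $1\le L\le\log_2K$, $M\ge10r$ and $M\ge K^{1/r}q^{-C_1-1}$.

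Take $n=\lfloor d/\log_2q\rfloor-L$. Then $\log_2|\Omega|\le d$. Since $L\log_2q\le\log_2K\le d/2$, we also have $n\ge1$ and $n+1\ge d/(2\log_2q)$. Therefore
$$N_\alpha(d,K,\varepsilon)\ge\frac{d\,K^{1/r}}{\varepsilon\,(\log K)^{O(1)}}.\tag{5}$$

#### Second construction: the term $K\min\{d,K\}$

Now take $\mathcal S=\mathcal J^n$ with $1\le n\le M$, so that $s=(s_1,\dots,s_n)$ is a list of polynomials of degree less than $L$. For each $i\le n$, we use one circuit. It contains the coordinates of $j$ and $s_i$, and computes all values $j(a)$ and $s_i(a)$.

Give each index $j$ a list of polynomials $u_j=(u_{j,1},\dots,u_{j,n})$. A token for $j$ is a triple $(i,a,y)$, where $i$ and $a$ are uniform and $y=u_{j,i}(a)$.

- In the reference instance, all $u_{j,i}$ are independent uniform *monic polynomials of degree $L$*.
- In planted instance $J$, the list $u_J$ is replaced by a uniform $s\in\mathcal S$.

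We add one group for each $j$ and each $U\subseteq\mathcal J\setminus\{j\}$ that is a Boolean combination of at most $4r$ coordinate probes. Its only suspect is $j$. It gives weight 1 to $z_{U^c}$, and spreads weight 1 over $z_S$ according to a token for $j$, where
$$S=U\ \cup\ \{(j',s'):\ j'(a)=j(a),\ s'_i(a)\ne y\}.$$
This set uses at most $4r+4\le8r$ probes, so it is simple for circuit $i$.

**The planted model has low scores.** If $j=J$, then $(J,s)$ never lies in $S$, and $h_{(J,s)}$ scores 1. If $j\ne J$, its score is at most
$$\mathbf 1\{J\notin U\}+\mathbf 1\{J\in U\}+\Pr\{J(a)=j(a)\}\le1+\eta.$$

**A successful classifier identifies $J$.** Let $f$ be successful, and let $(Y_i,g_i)$ be given by Lemma 3 for circuit $i$. By Lemma 4, all the $g_i$ restrict to the same function $g^*$. This function is monotone, nonconstant, and depends on at most $4r$ points of $\mathcal J$. Fewer than $4r$ coordinate probes separate those points. We can therefore compute from $f$ alone one of the pairs $(j,U)$ above with
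$$g^*(U)=0,\qquad g^*(U\cup\{j\})=1.$$
In particular, $F(U^c)=1$.

Suppose $j\ne J$. Then $u_{j,i}$ has degree $L$, so it agrees with any polynomial of lower degree in at most $L$ points. For each $i$, and for all but at most $4rL$ values of $a$, no point $(j',s')\in Y_i$ has $s'_i(a)=u_{j,i}(a)$.

For these values of $a$, the set $S$ agrees on $Y_i$ with $U\cup\{j':j'(a)=j(a)\}$, which contains $U\cup\{j\}$. Hence $F(S)=g_i(S)=1$. By (4), the score of $f$ on the group $(j,U)$ is at least
$$2-\frac{4rL}q\ge\alpha_r,$$
a contradiction. Thus $j=J$.

**Counting.** Take $m=\lfloor n/q\rfloor$. The probability that some $i$ occurs more than $L$ times among the first $m$ tokens for $J$ is at most
$$n\,(m/n)^{L+1}\le n\,q^{-L-1}\le1/q\le1/10.$$
Otherwise each polynomial is evaluated in at most $L$ distinct points. Its values there are independent and uniform, with or without the leading term of degree $L$. Lemma 2 with $\rho=v$ gives $N\ge Mn/(3rqv)$.

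Since $n\le M$, there are at most $Mq^{C_2}$ groups, where $C_2$ depends only on $r$. Choose the largest $L$ for which this bound is at most $K$. For large $K$, we again have $1\le L\le\log_2K$ and $M\ge10r$, and now $M\ge Kq^{-C_2-1}$.

Take $n=\min\{M,\lfloor d/\log_2M\rfloor-1\}$. Then $\log_2|\Omega|\le d$. Since $d\ge2\log_2K$, we have $n\ge1$ and $n\ge\min\{M,d/(3\log_2K)\}$. Therefore
$$N_\alpha(d,K,\varepsilon)\ge\frac{K\min\{d,K\}}{\varepsilon\,(\log K)^{O(1)}}.\tag{6}$$

Averaging (5) and (6) proves Theorem 3. ∎
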